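# Multilevel optimization: singularities of every order are stable at solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimistic multilevel problems with smooth data and inequality constraints. With two levels, a small perturbation is expected to remove high order singularities of the follower's problem from the solutions. We prove that this principle fails from three levels on. For all $k\ge2$ and $m\ge1$ we construct a nonempty $C^{k+1}$-open set of $k$-level problems with solvable subproblems and a unique solution. At that solution the follower is in a corner of its $m$-dimensional feasible set, and all $y$-derivatives of its objective of orders $1,\dots,k-1$ vanish. For $m=1$ the leader has one variable and no player has more than two. With one additional level, the whole feasible set of a scalar leader can consist of such points. Alternatively, the additional level allows the degeneracy to occur for the last but one player with no constraint active. Finally, we consider $k\ge3$ scalar players and admit unsolvable subproblems away from the solution. Then a constraint of the follower can stably vanish to order $k-1$ at a solution where a second constraint is active. This is the largest order that generic data admit at any such point.

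**Keywords** Multilevel programming · Parametric optimization · Genericity · Stable singularities · Local reduction

**Mathematics Subject Classification** 90C31 · 90C34 · 91A65

## 1 Introduction

A multilevel optimization problem describes $k\ge2$ players who decide one after another. Each knows the earlier decisions and foresees the later ones. We put $d:=k-1$ and number the players from the bottom. The follower moves last. Given $x=(x_1,\dots,x_d)$, where $x_j\in\mathbb R^{n_j}$, it solves

$$L(x):\quad \min_{y\in\mathbb R^m}\ g(x,y)\quad\text{s.t.}\quad h_i(x,y)\ge0,\quad i\in I. \tag{1}$$

Put $M_0:=\{(x,y)\mid y\in\operatorname{Argmin}L(x)\}$. For $j=1,\dots,d$, player $j$ observes $w=(x_{j+1},\dots,x_d)$ and solves

$$U_j(w):\quad \min_{x_1,\dots,x_j,\,y}\ f_j(x,y)\quad\text{s.t.}\quad c_j(x_j,w)\ge0,\quad (x,y)\in M_{j-1}. \tag{2}$$

The set $M_j$ consists of the points $(x,y)$ which solve $U_j(x_{j+1},\dots,x_d)$. Player $d$ is the leader, and the feasible set of $U_d$ is denoted by $M$. The points of $M_d$ are the solutions of the multilevel problem. This is the usual optimistic formulation (cf. [6,14] for linear data).

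For $k=2$ and a scalar leader, Jongen and Shikhman [10] described the generic structure of $M$. It is governed by a short list of singularities, taken from the five types of [9], whatever the dimension of $y$. With several leader variables, singularities of arbitrarily high order appear in $M$, and no classification of them is available.

The remedy proposed in [10, Sect. 5] is to study $M$ near solutions only. If a smooth curve in $M$ passes through a singular point, a perturbation of the leader's objective moves the solution along that curve. In this way the singularities $y^k$, $y\ge0$, with $k\ge3$ are avoided at solutions. The same idea underlies the generic reduction theorem of Dempe, Günzel and Jongen [3] for an unconstrained scalar follower. We call it the *avoidance principle*. It is the reason to hope that hierarchical optimization has a generic theory which does not require classifying all singularities.

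Later work includes generic partial calmness for bilevel problems with a scalar leader [12], and the robust failure of lower level regularity when it is demanded at all parameter values [7]. A singularity that persists at some parameter value, however, need not persist at a solution. For three or more levels there are complexity results [6,14] and gradient methods [13], but we know of no result which decides whether the avoidance principle holds.

We show that it fails for three levels, and that each further level can raise the order of a stable singularity by one.

- On a nonempty open set of $k$-level problems, the follower's objective is flat of order $k$ at the unique solution, which lies in a corner of the follower's feasible set (Theorem 4.1). For three levels this means that its entire Hessian vanishes, in any dimension $m$.
- Every corner minimizer of finite order occurs, up to a positive factor and higher order terms, arbitrarily close to such a stable solution once $k$ is large (Corollary 4.1).
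- With one more level, every feasible point of a scalar leader can be flat (Theorem 4.2). One more level also suffices to obtain the degeneracy, for the last but one player, without active constraints (Theorem 4.3).
- For scalar players, the order of a degenerate constraint at the solution can reach the bound given by transversality (Theorem 5.1). This construction, unlike the others, uses subproblems whose infimum is not attained.

These statements leave the two-level results of [3,10] intact. They show that no finite list of singularities can describe generic solutions at all depths.

The mechanism is as follows. Player 1 keeps the follower in a corner as cheaply as possible. Whenever it can, it makes the linear Taylor term of $g$ vanish. Otherwise it has to deter a competing minimizer, and this displaces its decision by an amount comparable to the distance of that minimizer. Player 2 pays linearly for the displacement, which acts as an exact penalty. Consequently, player 2 faces the problem of player 1 with the quadratic Taylor term in place of the linear one, and the argument repeats.

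Several ingredients are classical. Our follower is the unfolding of [10, Example 5.8], extended to $m$ variables. Exact penalization is used in the manner of Clarke [2]. Degenerate active indices as singular points of solution paths are studied in parametric semi-infinite optimization [11]. The successive descent to smaller faces of a cone of nonnegative functions resembles facial reduction [1].

Section 2 explains the mechanism for three levels. Section 3 introduces the model hierarchy and reduces all its small perturbations to semi-infinite problems. The main results follow in Sect. 4. Section 5 concerns the maximal order of degeneracy and lists what remains open.

We write $D$ for derivatives and $\mathbb R^m_+$ for the nonnegative orthant. Spaces of defining functions carry the strong (Whitney) topology $C^r_s$, cf. [5]. A property that holds on a nonempty open set of data is called stable. No generic set of data can exclude a stable property.

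## 2 Guiding examples

In both examples the follower solves

$$\min_y\ y^3+by^2+ay\quad\text{s.t.}\quad y\ge0 .$$

The point $y=0$ is a global minimizer if and only if $a\ge\varphi(b):=\frac14\min\{b,0\}^2$.

*Example 2.1* (Two levels) Fix a number $s\in[-1,1]$. One player chooses $a,b\in[-1,1]$ and minimizes

$$a+\tfrac12(b-s)^2+6y .$$

Suppose that the follower answers with $y>0$. Then $a=-3y^2-2by$, which gives $y\le1$. Comparison with $y=0$ gives $b\ge-2y$. Hence $\varphi(b)-a\le5y$, and the player strictly prefers $(\varphi(b),b,0)$ to $(a,b,y)$. It remains to minimize $\varphi(b)+\frac12(b-s)^2$, and the solution is

$$(a,b,y)=\begin{cases}(0,\ s,\ 0), & s\ge0,\\[2pt] \left(\tfrac19s^2,\ \tfrac23s,\ 0\right), & s\le0.\end{cases} \tag{3}$$

The singularity $y^3$ occurs only for $s=0$, and any change of $s$ removes it. This agrees with the avoidance principle. □

*Example 2.2* (Three levels) Let $s\in[-1,1]$ now be chosen by a leader who minimizes $s+6(b-s)$. The leader's feasible set is the curve (3), and on it the objective equals $|s|$. Thus the unique solution is the origin, where the follower's objective is $y^3$. □

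The function $\varphi$ is continuously differentiable, so its singular point does not attract the player of Example 2.1. However, that player's response depends on $\varphi'$. The jump of $\varphi''$ therefore becomes a kink in (3), and the kink attracts the leader. We now show that this effect survives perturbations of all defining functions, and that it can be iterated.

## 3 A model hierarchy and its reduction

Fix $k\ge2$, $m\ge1$ and a homogeneous polynomial $P$ of degree $k$ which is positive on $\mathbb R^m_+\setminus\{0\}$.

### 3.1 The model

Let $\Delta:=\{\omega\in\mathbb R^m_+\mid\sum_i\omega_i=1\}$, and let $\lambda(a)$ denote the mean value of a function $a$ over $\Delta$. For $m=1$ this is $a(1)$. Let $H_j$ be the space of homogeneous polynomials of degree $j$ in $y$, with inner product $\langle a,a'\rangle:=\lambda(aa')$. The polynomial $e_j(y):=(\sum_iy_i)^j$ equals $1$ on $\Delta$. By equivalence of norms there is $\kappa>0$ such that

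$$\lambda(a)\ge\kappa\|a\|\quad\text{for all } a\in H_j,\ j\le k,\ \text{with } a\ge0\text{ on }\Delta. \tag{4}$$

Player $j<d$ chooses $x_j=(a_j,b_j)\in H_j\times H_{j+1}$. The leader chooses $x_d=a_d\in H_d$, and $b_d:=P$ is a constant. The follower's data are

$$g^0(x,y):=a_1(y)+b_1(y)+\dots+b_d(y),\qquad h^0_i(x,y):=y_i,\quad i=1,\dots,m. \tag{5}$$

Put

$$F^0_j:=\lambda(a_j)+\tfrac12\|b_j-a_{j+1}\|^2\quad(j<d),\qquad F_d^0:=\lambda(a_d).$$

The data of the other players are

$$f_1^0:=F_1^0+K\sum_iy_i,\qquad f_j^0:=F_j^0+K\lambda(b_{j-1}-a_j)\quad(j\ge2),\qquad c_j^0:=2r_j^2-\|x_j\|^2. \tag{6}$$

Each $f_j^0$ is a convex polynomial of degree at most two. The constant $K$ will be chosen in Sect. 3.5.

To choose the radii $r_j$, write

$$B_j:=\{x_j\mid\|x_j\|\le2r_j\},\qquad W_j:=B_{j+1}\times\dots\times B_d,$$

where $W_d$ is a single point. Define

$$G_j^0(x;t,\omega):=a_j(\omega)+\sum_{i=j}^d t^{\,i-j+1}b_i(\omega),\qquad t\ge0,\quad\omega\in\Delta.$$

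We proceed in the order $j=d,\dots,1$, so that $W_j$ is already known. The leading coefficient of $G_j^0$ in $t$ is $P(\omega)>0$. Hence there is a point $x_j^*$, with $a_j$ a large multiple of $e_j$ and with $b_j=0$ if $j<d$, such that

$$G_j^0(x_j^*,w;t,\omega)\ge1\quad\text{for all } w\in W_j,\ t\ge0,\ \omega\in\Delta. \tag{7}$$

By (4), applied to $a_j+e_j$, the set

$$\left\{x_j\ \middle|\ a_j\ge-1\text{ on }\Delta,\ \ F_j^0(x_j,w)\le F_j^0(x_j^*,w)+1\text{ for some }w\in W_j\right\} \tag{8}$$

is bounded. Choose $r_j\ge1$ such that it lies in the open ball of radius $r_j$.

Finally, choose $T\ge1$ so large that the following holds for all $x\in W_0$:

T1: $G_j^0(x;T,\omega)\ge1$ for all $j$ and all $\omega\in\Delta$.

T2: $g^0(x,y)\ge1$ whenever $y$ has distance at most $1$ from $\{\eta\in\mathbb R^m_+\mid\sum_i\eta_i\ge T\}$.

Neither the radii nor $T$ depend on $K$.

### 3.2 Perturbations

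Let $\mathcal U_\varepsilon$ be the set of $C^{k+1}$-data $(f_j,c_j,g,h_i)$ which differ from (5), (6) by less than $\varepsilon$ at every point, together with all partial derivatives up to order $k+1$. This set is $C^{k+1}_s$-open.

We use the following conventions.

- The letter $C$ denotes constants that are independent of both $K$ and $\varepsilon$.
- The symbol $o(1)$ denotes a number, vector or linear map that tends to zero as $\varepsilon\to0$ with $K$ fixed, uniformly over $\mathcal U_\varepsilon$ and over the compact sets considered.
- We write $\phi\approx\phi^0$ in $C^r$ if the $C^r$-norm of $\phi-\phi^0$ on those sets is $o(1)$.
- The number $\varepsilon$ is always sufficiently small in dependence on $K$.

For every $w$ we have

$$\{\|x_j\|\le r_j\}\subset\{c_j(\cdot,w)>0\},\qquad\{c_j(\cdot,w)\ge0\}\subset B_j. \tag{9}$$

The map $y\mapsto h(x,y)$ is the identity plus a contraction. Hence it is a diffeomorphism of $\mathbb R^m$, and its inverse is $C^{k+1}$-close to the identity, jointly in all variables. We take $h$ as the follower's new variable and call it $y$ again. This substitution leaves $x$ unchanged, so it maps each $M_j$ onto the corresponding set of the transformed problem. The follower's feasible set becomes $\mathbb R^m_+$, and still $g\approx g^0$ and $f_j\approx f_j^0$ in $C^{k+1}$.

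Let $x\in W_0$. Then $g(x,0)=o(1)$, whereas T2 gives $g(x,y)>\frac12$ for feasible $y$ with $\sum_iy_i\ge T$. Therefore

$$\emptyset\ne\operatorname{Argmin}L(x)\subset\Big\{y\in\mathbb R^m_+\ \Big|\ \sum_iy_i<T\Big\}. \tag{10}$$

Let $\mathcal A_j(x)\in H_j$ be the Taylor term of degree $j$ of $g(x,\cdot)$ at the origin. For $1\le j\le k$ put

$$\mathcal G_j(x;t,\omega):=\frac1{(j-1)!}\int_0^1(1-\tau)^{j-1}D_y^jg(x,\tau t\omega)[\omega,\dots,\omega]\,d\tau .$$

Taylor's formula gives

$$g(x,t\omega)-g(x,0)=t\,\mathcal G_1(x;t,\omega),\qquad \mathcal G_j=\mathcal A_j(x)(\omega)+t\,\mathcal G_{j+1}\quad(j<k). \tag{11}$$

Both $\mathcal A_j$ and $\mathcal G_j$ are close in $C^{k+1-j}$ to their counterparts for the model. In particular,

$$\mathcal G_k=P(\omega)+o(1)>0\quad\text{on }W_0\times[0,T]\times\Delta. \tag{12}$$

From now on, an inequality in which $(t,\omega)$ is not displayed is meant to hold on all of $[0,T]\times\Delta$.

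### 3.3 Reduced problems

We define maps $\Phi_j:W_{j-1}\to W_0$ which complete $(x_j,\dots,x_d)$ by decisions $x_1,\dots,x_{j-1}$. For the model, $\Phi_j^0$ sets $a_i=0$ and $b_i=a_{i+1}$ for $i<j$, with the second equation omitted for $i=d$.

Let $\Phi_1$ be the identity. Suppose that $j\le d$ and that $\Phi_j\approx\Phi_j^0$ in $C^{k+1-j}$ has been constructed. Define the following functions of $(x_j,w)\in B_j\times W_j$:

$$F_j:=f_j(\Phi_j,0),\qquad A_j:=\mathcal A_j\circ\Phi_j,\qquad G_j:=\mathcal G_j\circ\Phi_j,\qquad G_j^+:=\mathcal G_{j+1}\circ\Phi_j .$$

The term containing $K$ in $f_j^0$ vanishes at $(\Phi_j^0,0)$. Since $k+1-j\ge2$, we obtain

$$F_j\approx F_j^0,\quad A_j\approx a_j,\quad G_j\approx G_j^0\quad\text{in }C^2,\qquad G_j^+\approx\sum_{i=j}^dt^{\,i-j}b_i(\omega)\quad\text{in }C^1. \tag{13}$$

Moreover, $G_j=A_j(\omega)+tG_j^+$.

Consider the Lagrange system

$$A_j(x_j,w)=0,\qquad D_{x_j}F_j(x_j,w)=\ell\circ D_{x_j}A_j(x_j,w) \tag{14}$$

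in the unknowns $x_j$ and $\ell\in H_j^*$. For the model it reads $a_j=0$, $\ell=\lambda$ and, if $j<d$, $b_j=a_{j+1}$. This affine system is nonsingular, and the $x_j$-part of its solution lies in the set (8).

The perturbed system is close to it in $C^{k-j}$, and $k-j\ge1$. The implicit function theorem yields a solution $(\rho_j(w),\ell_j(w))$ on $W_j$ which is close to that of the model in $C^{k-j}$. We complete the induction by putting

$$\Phi_{j+1}(w):=\Phi_j(\rho_j(w),w).$$

With $G_k:=\mathcal G_k\circ\Phi_k$, the construction gives

$$\mathcal A_i\circ\Phi_{j+1}=0\quad(i\le j),\qquad G_{j+1}(w)=G_j^+(\rho_j(w),w). \tag{15}$$

The *reduced problem* of player $j$ is the semi-infinite problem

$$Q_j(w):\quad\min_{x_j\in B_j}F_j(x_j,w)\quad\text{s.t.}\quad G_j(x_j,w;t,\omega)\ge0\ \text{ for all }(t,\omega)\in[0,T]\times\Delta .$$

**Lemma 3.1** (Error bound) *Let $w\in W_j$.*

*(a) The problem $Q_j(w)$ has a solution, and every solution satisfies $\|x_j\|<r_j$.*

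*(b) If $x_j\in B_j$ and $G_j(x_j,w)\ge-\delta$ with $\delta\ge0$, then $Q_j(w)$ has a feasible point $x_j'$ with $F_j(x_j',w)\le F_j(x_j,w)+C\delta$.*

*Proof* The feasible set is compact, and it contains $x_j^*$ by (7). A solution satisfies the constraint at $t=0$ and is at least as good as $x_j^*$. By (13) it belongs to the set (8). This proves (a).

For (b), suppress $w$ and put $E:=G_j-G_j^0$ and $x^\tau:=(1-\tau)x_j+\tau x_j^*$. Since $G_j^0$ is affine in $x_j$ and $E\approx0$ in $C^1$,

$$G_j(x^\tau)=(1-\tau)G_j(x_j)+\tau G_j^0(x_j^*)+\tau E(x_j)+\big(E(x^\tau)-E(x_j)\big)\ge-(1-\tau)\delta+\tfrac\tau2 .$$

Thus $x^\tau$ is feasible for $\tau=\min\{1,2\delta\}$. Its distance from $x_j$ is at most $C\delta$, and $F_j$ has a Lipschitz constant independent of $K$ by (13). □

### 3.4 Displacement estimates

The next lemmas bound the violation of a player's reduced constraint by a displacement in the decision of the player below.

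**Lemma 3.2** *Let $\phi\in C^1[0,T]$ with $|\phi|,|\phi'|\le\Gamma$, and let $\mu\ge0$. If $t\phi(t)\ge-\Gamma\mu^2$ on $[0,T]$, then $\phi\ge-2\Gamma\mu$.*

*Proof* The case $\mu=0$ follows by continuity, and the case $\mu\ge1$ is trivial. Otherwise, divide by $t$ for $t\ge\mu$, and compare with $\phi(\mu)$ for $t<\mu$. □

**Lemma 3.3** (The follower) *Let $x\in W_0$.*

*(a) If $G_1(x)\ge0$, then $0\in\operatorname{Argmin}L(x)$.*

*(b) If $y\in\operatorname{Argmin}L(x)$ and $\mu:=\sum_iy_i$, then $G_1(x)\ge-C\mu$.*

*Proof* Part (a) follows from (10) and (11). For (b), write $y=\mu\omega'$ with $\omega'\in\Delta$. If $\mu>0$, the function $t\mapsto g(x,t\omega')$ is stationary at $t=\mu$. So in every case $g(x,0)-g(x,y)\le C\mu^2$. Since $y$ is a global minimizer,

$$t\,G_1(x;t,\omega)=g(x,t\omega)-g(x,0)\ge-C\mu^2 .$$

Now apply Lemma 3.2. □

**Lemma 3.4** (The other players) *Let $w\in W_j$.*

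*(a) If $G_{j+1}(w)\ge0$, then $\rho_j(w)$ is the unique solution of $Q_j(w)$.*

*(b) Let $j<d$, write $\rho_j(w)=(\hat a,\hat b)$, and let $\xi=(a,b)$ solve $Q_j(w)$. Then there is $\mu\ge0$ such that*

$$\|\xi-\rho_j(w)\|\le C\mu,\qquad\lambda(b-\hat b)\ge\tfrac12\mu,\qquad G_{j+1}(w)\ge-C\mu. \tag{16}$$

*Proof* We suppress $w$ and the index $j$ in $F,A,G,G^+,\rho,\ell$. Derivatives refer to $\xi=(a,b)$. If $j=d$, all terms containing $b$ are absent.

Since $A(\rho)=0$, we have $A(\xi)=a-\hat a+o(1)\|\xi-\rho\|$. Hence

$$\|\xi-\rho\|\le C\big(\|A(\xi)\|+\|b-\hat b\|\big)\quad\text{on }B_j. \tag{17}$$

By (13) and (14), the Lagrange function $\mathcal L:=F-\ell\circ A$ satisfies

$$D\mathcal L(\rho)=0,\qquad D^2\mathcal L=\begin{pmatrix}0&0\\0&\mathrm{Id}\end{pmatrix}+o(1). \tag{18}$$

(a) The point $\rho$ is feasible, because $G(\rho)=tG_{j+1}(w)$. Let $\xi$ be any feasible point. The constraint at $t=0$ says that $A(\xi)\ge0$ on $\Delta$. From (4), (18) and $\ell=\lambda+o(1)$ we get

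$$F(\xi)-F(\rho)=\ell(A(\xi))+\mathcal L(\xi)-\mathcal L(\rho)\ge\tfrac\kappa2\|A(\xi)\|+\tfrac12\|b-\hat b\|^2-o(1)\|\xi-\rho\|^2 .$$

As $A$ is bounded, (17) gives $\|\xi-\rho\|^2\le C(\|A(\xi)\|+\|b-\hat b\|^2)$. Therefore $F(\xi)>F(\rho)$ unless $\xi=\rho$.

(b) *Step 1: multipliers.* We use John's theorem [8] (see also [4]). It concerns a local minimizer $\xi$ of a $C^1$-function $F$ under constraints $G(\xi;\zeta)\ge0$, where $\zeta$ ranges over a compact set and $G$, $D_\xi G$ are continuous. It provides finitely many active indices $\zeta_i$ and numbers $\nu_0,\nu_i\ge0$, not all zero, with $\nu_0DF(\xi)=\sum_i\nu_iDG(\xi;\zeta_i)$.

The theorem applies because $\xi$ is interior to $B_j$ by Lemma 3.1(a). In the direction $(e_j,0)$, both $F$ and $G$ have derivative $1+o(1)$. So we may take $\nu_0=1$, and then $\sum_i\nu_i\le2$. Write $\zeta_i=(t_i,\omega_i)$ and define

$$\mu:=\sum_i\nu_it_i\le2T,\qquad \ell'(u):=\sum_i\nu_i\,u(\omega_i)\quad(u\in H_j).$$

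The multiplier rule becomes

$$D\mathcal L(\xi)=(\ell'-\ell)\circ DA(\xi)+\sum_i\nu_it_i\,DG^+(\xi;t_i,\omega_i). \tag{19}$$

By (13), $D_aA=\mathrm{Id}+o(1)$ and $D_aG^+=o(1)$. By (18), $D_a\mathcal L(\xi)=o(1)\|\xi-\rho\|$. Hence the $a$-component of (19) gives

$$\|\ell'-\ell\|=o(1)\big(\|\xi-\rho\|+\mu\big). \tag{20}$$

Inserting this into the $b$-component, we obtain for all $u\in H_{j+1}$

$$\langle b-\hat b,u\rangle=\sum_i\nu_it_i\,u(\omega_i)+o(1)\big(\|\xi-\rho\|+\mu\big)\|u\|. \tag{21}$$

*Step 2: $A(\xi)$ is of second order in $\mu$.* By T1, all $t_i$ are smaller than $T$. If $t_i>0$, the nonnegative function $G(\xi;\cdot,\omega_i)$ vanishes at $t_i$ together with its derivative. Its value at $t=0$ is $A(\xi)(\omega_i)$, so

$$0\le A(\xi)(\omega_i)\le Ct_i^2 .$$

This also holds if $t_i=0$, because the index is active. Taking the geometric mean with the bound $A(\xi)(\omega_i)\le C\|A(\xi)\|$ gives $A(\xi)(\omega_i)\le Ct_i\|A(\xi)\|^{1/2}$.

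By (20), $\ell'=\lambda+o(1)$. Thus (4) yields

$$\tfrac\kappa2\|A(\xi)\|\le\ell'(A(\xi))\le C\mu\,\|A(\xi)\|^{1/2},$$

that is,

$$\|A(\xi)\|\le C\mu^2. \tag{22}$$

*Step 3: conclusion.* From (17), (21), (22) and $\mu\le2T$ we get $\|\xi-\rho\|\le C\mu+o(1)\|\xi-\rho\|$. This proves the first inequality in (16). Taking $u=e_{j+1}$ in (21) now gives $\lambda(b-\hat b)=(1+o(1))\mu$, which proves the second.

Feasibility and (22) give $tG^+(\xi;t,\omega)\ge-A(\xi)(\omega)\ge-C\mu^2$. By Lemma 3.2, $G^+(\xi)\ge-C\mu$. Since $\|\xi-\rho\|\le C\mu$, also $G_{j+1}(w)=G^+(\rho)\ge-C\mu$. □

### 3.5 Exact reduction

**Proposition 3.1** (Reduction of the hierarchy) *Let $K$ be sufficiently large, and then let $\varepsilon$ be sufficiently small. For all data in $\mathcal U_\varepsilon$, all $j=1,\dots,d$ and all $w\in W_j$, the solutions of $U_j(w)$ are exactly the points*

$$\big(\Phi_j(x_j,w),0\big),\qquad x_j\in\operatorname{Argmin}Q_j(w).$$

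*Proof* We use induction on $j$. Let $S$ be the set of points of $M_{j-1}$ whose last $x$-components are $(x_j,w)$ for some $x_j\in B_j$. We first prove two claims.

R1: If $x_j$ is feasible for $Q_j(w)$, then $(\Phi_j(x_j,w),0)\in S$.

R2: For every $(x,y)\in S$ there is $\mu\ge0$ such that

$$G_j(x_j,w)\ge-C\mu,\qquad f_j(x,y)\ge F_j(x_j,w)+\tfrac K4\mu, \tag{23}$$

and $(x,y)=(\Phi_j(x_j,w),0)$ if $\mu=0$.

For $j=1$, both claims follow from Lemma 3.3 with $\mu=\sum_iy_i$, since $f_1(x,y)-f_1(x,0)=(K+o(1))\mu$.

Let $j\ge2$. By the induction hypothesis, $S$ consists of the points $(\Phi_{j-1}(\xi,x_j,w),0)$, where $\xi=(a,b)$ solves $Q_{j-1}(x_j,w)$. Lemma 3.4(a), applied to player $j-1$, gives R1.

For R2, take $\mu$ from Lemma 3.4(b). By (6),

$$f_j\big(\Phi_{j-1}(\xi,x_j,w),0\big)\approx F_j^0(x_j,w)+K\lambda(b-a_j)\quad\text{in }C^1 .$$

At the point $\rho:=\rho_{j-1}(x_j,w)=(\hat a,\hat b)$, the left-hand side equals $F_j(x_j,w)$. Hence (16) gives

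$$f_j(x,y)-F_j(x_j,w)=K\lambda(b-\hat b)+o(1)\|\xi-\rho\|\ge\tfrac K4\mu .$$

The remaining assertions of R2 are also contained in (16).

Now take any $(x,y)\in S$. By (23) and Lemma 3.1(b), there is a feasible point $x_j'$ of $Q_j(w)$ with

$$F_j(x_j',w)\le F_j(x_j,w)+C\mu\le f_j(x,y)-\left(\tfrac K4-C\right)\mu .$$

Here $C$ does not depend on $K$. We choose $K>4C$, simultaneously for all $j$.

By R1, a point of $S$ with $\mu>0$ then has a strictly larger value than some point of $S$ that comes from a feasible point of $Q_j(w)$. A point with $\mu=0$ itself comes from such a feasible point. So the minimizers of $f_j$ on $S$ are exactly the points listed in the proposition.

By (9) and Lemma 3.1(a), the feasible set of $U_j(w)$ is contained in $S$ and contains all these minimizers. This completes the induction. □

## 4 Main results

**Definition 4.1** (*Flat minimizer*) A minimizer $\bar y$ of $L(\bar x)$ is called *flat of order $k$* if

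$$D_y^ig(\bar x,\bar y)=0,\qquad i=1,\dots,k-1,$$

and there is $c>0$ with $g(\bar x,y)-g(\bar x,\bar y)\ge c\|y-\bar y\|^k$ for all feasible $y$ near $\bar y$.

This notion is invariant under smooth changes of the $y$-coordinates. The corner minimizers of [10, Examples 5.5, 5.6] are flat of order two. The singularity $y^k$, $y\ge0$, of [10, Example 5.8] is flat of order $k$.

**Theorem 4.1** (Flatness of order $k$ is stable with $k$ levels) *Let $k\ge2$, $m\ge1$, and let $P$ be a homogeneous polynomial of degree $k$ which is positive on $\mathbb R^m_+\setminus\{0\}$. For sufficiently large $K$, the $k$-level problem (5), (6) has a $C_s^{k+1}$-open neighborhood $\mathcal U$ such that every problem in $\mathcal U$ has the following properties.*

*(a) Each player's problem has a solution whenever the earlier decisions satisfy their constraints.*

*(b) The multilevel problem has exactly one solution $(\bar x,\bar y)$. Given the earlier components of $\bar x$, each player's problem has exactly one solution.*

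*(c) At $(\bar x,\bar y)$, all $m$ constraints of the follower are active and have linearly independent $y$-gradients. The minimizer $\bar y$ is flat of order $k$.*

*(d) The Taylor term of degree $k$ of $g(\bar x,\cdot)$ at $\bar y$ tends to $P$ as the data tend to (5), (6).*

*For $m=1$, the leader and the follower have one variable each, and every other player has two.*

*Proof* Take $\mathcal U=\mathcal U_\varepsilon$ as in Proposition 3.1, and use the coordinates of Sect. 3.2. Part (a) follows from (9), (10), Lemma 3.1(a) and Proposition 3.1.

By (12), $G_k>0$. Lemma 3.4(a) shows that $\rho_d$ is the unique solution of $Q_d$. By Proposition 3.1, the unique solution of the multilevel problem is $(\bar x,0)$ with $\bar x=\Phi_d(\rho_d)$. From (15) we get

$$\mathcal A_1(\bar x)=\dots=\mathcal A_{k-1}(\bar x)=0 .$$

Hence (11) gives

$$g(\bar x,t\omega)-g(\bar x,0)=t^k\mathcal G_k(\bar x;t,\omega),\qquad\mathcal G_{j+1}(\bar x)=t^{k-j-1}\mathcal G_k(\bar x)\ge0 .$$

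The first identity, with (10) and (12), shows that the follower's minimizer is unique and flat of order $k$. The second, with Lemma 3.4(a) and Proposition 3.1, gives uniqueness for the other players. This proves (b) and (c).

Finally, $\mathcal A_k(\bar x)=P+o(1)$, and the derivative of the coordinate change is $\mathrm{Id}+o(1)$. This proves (d). □

For $k=3$, the follower's Hessian at the solution is the zero matrix of arbitrary size $m$. Thus three levels already rule out any bound on the corank that is independent of the dimensions.

The purpose of the avoidance principle is to exclude complicated singularities from a neighborhood of the solution. In our problems the opposite happens.

**Corollary 4.1** (All corner singularities accumulate at the solution) *Let $\gamma\in C^\infty(\mathbb R^m)$ satisfy $\gamma(0)=0$ and $\gamma(y)\ge c\|y\|^N$ for small $y\in\mathbb R^m_+$, where $c>0$ and $N\in\mathbb N$. Let $k\ge N+2$, and take any problem in the set $\mathcal U$ of Theorem 4.1.*

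*Then every neighborhood of its solution contains a point $(x,y)\in M_0$ with $h(x,y)=0$ and the following property. In the coordinates $h$, the Taylor polynomial of degree $N$ of $g(x,\cdot)-g(x,y)$ is a positive multiple of that of $\gamma$.*

*Proof* Let $\gamma_N$ be the Taylor polynomial of degree $N$ of $\gamma$. It is nonnegative near the origin in $\mathbb R^m_+$. Hence $q:=\gamma_N+\beta e_{N+1}$ is nonnegative on $\mathbb R^m_+$ for large $\beta$, and its degree is at most $d$.

The map $x\mapsto(\mathcal A_1(x),\dots,\mathcal A_d(x))$ is $C^1$-close to the projection $x\mapsto(a_1,b_1,\dots,b_{d-1})$. So it is a submersion, and it vanishes at $\bar x$. For small $s>0$ we can therefore solve $\sum_{j\le d}\mathcal A_j(x)=sq$, with $x\to\bar x$ as $s\to0$. For such $x$,

$$g(x,t\omega)-g(x,0)=sq(t\omega)+t^k\mathcal G_k(x;t,\omega)\ge0 .$$

By (10), $(x,0)\in M_0$. □

For a generic bilevel problem with a scalar leader, every feasible point is of Type 1, 2, 4 or 5 [10, Theorem 4.1]. With four levels it can stably happen that no feasible point is of any of the five types.

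**Theorem 4.2** (A feasible set of flat points) *Let $k\ge2$ and $m\ge1$. There is a nonempty $C_s^{k+1}$-open set of $(k+1)$-level problems with a scalar leader and $y\in\mathbb R^m$ with the following property. The feasible set $M$ is a $C^2$-curve, parametrized by the leader's variable over a compact interval, and the follower's minimizer is flat of order $k$ at every point of $M$. If $k\ge3$, no point of $M$ is of one of the five types of [9].*

*Proof* Place a new leader with variable $s\in\mathbb R$ above the model. Give it the constraint $2-s^2\ge0$ and any objective. The functions (5), (6) do not depend on $s$.

After a small perturbation, the admissible values of $s$ form a compact interval. For each of them the remaining data belong to $\mathcal U$. By Theorem 4.1, $M$ contains exactly one point over each such $s$, and the follower's minimizer there is flat of order $k$.

Carry out the construction of Sect. 3.3 with $s$ as an additional parameter. Then $\Phi_d$ is of class $C^2$, and $\rho_d(s)$ is determined by the nonsingular $C^2$-equation $A_d=0$. So $M$ is a $C^2$-curve.

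Let $k\ge3$. Types 4 and 5 are excluded, since the active gradients are linearly independent. Types 1 and 3 are excluded, since the multipliers vanish. Type 2 requires the Hessian of the Lagrange function to be nonsingular on a nonzero subspace, whereas this Hessian is zero. □

Active constraints are not essential. Ties in the problem of a later player can take their place.

**Theorem 4.3** (Degeneracy without active constraints) *Let $k\ge2$ and $m\ge1$. There is a nonempty $C_s^{k+2}$-open set of $(k+1)$-level problems, in variables $(x,y,z)$ with $y\in\mathbb R^m$ and $z\in\mathbb R$, with the following properties.*

*(a) There is exactly one solution $(\bar x,\bar y,\bar z)$, and no constraint is active at it.*

*(b) The last player chooses $z$ without constraints, and $\bar z$ is a nondegenerate minimizer of its objective.*

*(c) Let $z_0(x,y)$ be the branch of local minimizers through $\bar z$, and let $g$ be the objective of the player who chooses $y$. Then all derivatives of orders $1,\dots,k-1$ of $y\mapsto g(\bar x,y,z_0(\bar x,y))$ vanish at $\bar y$.*

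*Proof* Keep the data (6), and put $r_0:=T+1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. The last player minimizes

$$q^0(y,z):=\prod_{i=0}^m(z-i)^2+\delta\sum_{i=1}^my_i\,\chi(z-i).$$

Fix $\delta>0$ so small that, for $\|y\|\le3r_0$, the function $q^0(y,\cdot)$ has a positive lower bound outside the intervals $|z-i|<\frac14$, $i=0,\dots,m$.

The player who chooses $y$ has the objective $g^0(x,y)+K_0z$ and the single constraint $2r_0^2-\|y\|^2\ge0$. Here $K_0$ exceeds by at least $1$ the oscillation of $g^0$ on

$$\Omega:=W_0\times\{\|y\|\le2r_0\}.$$

Perturb all these data slightly in $C^{k+2}$. On a fixed neighborhood of $\Omega$, the last player's global minimizers are among $m+1$ nondegenerate local minimizers $z_i(x,y)\approx i$. Let $q_i(x,y)$ be the corresponding values. Then

$$h_i:=(q_i-q_0)/\delta\approx y_i\quad\text{in }C^{k+1},\qquad i=1,\dots,m,$$

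and $z_0$ is a global minimizer if and only if all $h_i\ge0$.

There are admissible points $y$ with $h\ge0$. By the choice of $K_0$, the $y$-player strictly prefers each of them, followed by $z_0$, to every outcome $z_i$ with $i\ge1$. We may therefore substitute $z=z_0(x,y)$ in all objectives and impose $h\ge0$.

The resulting functions are $C^{k+1}$-close to (5), (6) near $\Omega$. With a fixed cutoff function, extend them from $\Omega$ to data in $\mathcal U$. By (10), the follower's minimizers for the extended data satisfy $\|y\|<r_0$. Hence the ball constraint on $y$ has no effect, and the two hierarchies have the same solutions. Theorem 4.1 gives the assertions, and the constraints $c_j$ are inactive by (9) and Lemma 3.1(a). □

*Remark 4.1* At the solution in Theorem 4.1 we have $g(\bar x,y)-g(\bar x,\bar y)\le C\|y-\bar y\|^k$ near $\bar y$. So the follower's problem admits no error bound with exponent larger than $1/k$. For $k\ge3$, quadratic growth and the second order sufficient condition fail. Neither assumption is therefore generic at solutions of trilevel problems. □

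*Remark 4.2* Small regularizations do not remove the degeneracy. Keep the constraints of the model, and add to its objectives polynomials of degree at most $k$ with small coefficients. Outside compact sets, closeness of the objectives was used only to obtain (10). That inclusion remains valid, because $g^0\ge c(1+\|y\|^k)$ for $x\in W_0$, $y\ge0$ and $\sum_iy_i\ge T$. Thus the conclusions of Theorem 4.1 hold for these data as well. In particular, for $k\ge3$ the earlier players cancel exactly any small linear term or Tikhonov term $\alpha\|y\|^2$ added to the follower's objective. □

## 5 Towards the maximal order of degeneracy

For fixed dimensions, transversality bounds the order of all singularities, whether or not they occur at solutions. Let $m=1$ and $\dim(x)=n$. An active constraint together with flatness of order $r$ imposes $r$ conditions on the $n+1$ variables $(x,y)$. So generic smooth data satisfy $r\le n+1$. In Theorem 4.1 we have $n=2k-3$, and the order $k$ is within a factor of two of this bound.

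We now show that the corresponding bound for degenerate constraints is attained exactly. The construction uses a feature of definition (2): a decision is infeasible if it leaves a later player without an optimal response.

**Theorem 5.1** (The transversality bound is attained) *Consider problems with $k\ge3$ levels in which every player has one variable and the follower has two constraints $h_1,h_2$.*

*(a) On a nonempty $C_s^k$-open set of data there is exactly one solution. At this solution $h_1=0$, and $h_2$ has a zero of order exactly $k-1$ as a function of $y$.*

*(b) On a $C_s^k$-open and dense set of data there is no point at which $h_1=0$ and $h_2$ has a zero of order at least $k$ in $y$.*

*Proof* In (b), the conditions $h_1=h_2=\partial_yh_2=\dots=\partial_y^{k-1}h_2=0$ define a closed submanifold of codimension $k+1$ in the space of $(k-1)$-jets. There are only $k$ variables, so the jet transversality theorem [5] gives the assertion.

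For (a), recall that $d=k-1$, and consider the model

$$g^0=-y,\qquad h_1^0=y,\qquad h_2^0=-\big(x_1+x_2y+\dots+x_dy^{d-1}+y^d\big),$$

$$f_1^0=y-x_1,\qquad f_2^0=x_2+Ky,\qquad f_j^0=x_j\quad(j\ge3),\qquad c_j^0=2r_j^2-x_j^2 .$$

Define $B_j$ and $W_j$ as before, and put $r_j=1$ for $j\ge3$. For $j=2$ and then $j=1$, choose $r_j\ge1$ such that

$$r_j+x_{j+1}y+\dots+y^{d+1-j}\ge1\quad\text{on }W_j\times[0,\infty). \tag{24}$$

Choose $T\ge1$ such that $h_2^0\le-1$ for $x\in W_0$ and $y\ge T-1$.

We perturb the data slightly in $C^k$, use the conventions of Sect. 3.2, and take $h_1$ as the new variable $y$. The admissible values of $x_j$ form an interval which contains $[-r_j,r_j]$ and lies in $B_j$.

Put $p_1:=-h_2$. For $j=1,\dots,d$ and $w\in W_j$, define $\psi_j(w)$ and $p_{j+1}$ recursively by

$$p_j(\psi_j(w),w,0)=0,\qquad p_{j+1}(w,y):=\frac{p_j(\psi_j(w),w,y)}{y}.$$

Each division costs one derivative. By the implicit function theorem, $\psi_j\approx0$ and

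$$p_j\approx x_j+x_{j+1}y+\dots+y^{d+1-j}\quad\text{in }C^2\quad(j\le d),\qquad p_{d+1}\approx1\quad\text{in }C^1 .$$

Call $w\in W_j$ *good* if $p_{j+1}(w,y)>0$ for all $y\in(0,T]$.

*Step 1: the follower and player 1.* The follower chooses the largest $y\in[0,T]$ with $p_1\le0$, if there is one. For $w\in W_1$, the minimum of $p_1(x_1,w,\cdot)$ on $[0,T]$ is continuous and strictly increasing in $x_1$. It is negative at $-r_1$, and positive at $r_1$ by (24). Let $\xi(w)$ be its zero.

The follower's problem is solvable exactly for $x_1\le\xi(w)$, and its response is nonincreasing in $x_1$. Since $f_1$ increases in $y$ and decreases in $x_1$, player 1 has the unique solution $x_1=\xi(w)$. The follower's response $\mu(w)$ is then the largest zero of the nonnegative function $p_1(\xi(w),w,\cdot)$. Thus $\mu(w)=0$ if and only if $w$ is good, and in that case $\xi(w)=\psi_1(w)$.

*Step 2: player 2 makes only good decisions.* Let $w=(x_2,\dots,x_d)$ with $x_2$ admissible, and suppose that $\mu:=\mu(w)>0$. Then $\mu$ is an interior zero of a nonnegative function, so $0\le p_1(\xi(w),w,0)\le C\mu^2$. It follows that

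$$|\xi(w)-\psi_1(w)|\le C\mu^2,\qquad y\,p_2(w,y)\ge-C\mu^2\quad\text{on }[0,T].$$

By Lemma 3.2, $p_2(w,\cdot)\ge-C\mu$. We have $\partial p_2/\partial x_2\ge\frac12$, and (24) shows that $x_2<r_2$. Hence the admissible decision $\min\{x_2+3C\mu,\ r_2\}$ is good.

Passing to this decision changes $x_1$ and $x_2$ by at most $C\mu$, and lowers $y$ from $\mu$ to $0$. Here $C$ is independent of $K$, so $f_2$ strictly decreases if $K$ is large. The solutions of $U_2$ are therefore exactly its minimizers among the good decisions.

*Step 3: induction.* We claim that, for $j\ge2$ and $w\in W_j$, the problem $U_j(w)$ is solvable if and only if $w$ is good, and that its unique solution then has $x_j=\psi_j(w)$.

Player $j$ minimizes over the admissible $x_j$ for which $(x_j,w)$ is good. For $j=2$ this is Step 2, and for $j>2$ it is the induction hypothesis. On this set the later players respond with the maps $\psi_i$ and with $y=0$. So the objective of player $j$ becomes a function that is $C^1$-close to $x_j$, and it is strictly increasing in $x_j$.

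If $(x_j,w)$ is good, then $p_j(x_j,w,0)\ge0$, that is, $x_j\ge\psi_j(w)$. If this inequality is strict, then $p_j(x_j,w,\cdot)$ is positive on the compact interval $[0,T]$, and $x_j$ can be lowered. The only candidate for a solution is thus $\psi_j(w)$. The point $(\psi_j(w),w)$ is good if and only if $w$ is good. This proves the claim.

The single point of $W_d$ is good, because $p_{d+1}\approx1$. Hence there is exactly one solution $(\bar x,0)$, and

$$h_2(\bar x,y)=-y^d\,p_{d+1}(y).$$

This function has a zero of order $d=k-1$ at the origin. □

Three questions remain open.

1. We have proved no upper bound that is independent of the dimensions. In particular, we do not know whether $k$ is the largest order of flatness that is stable with $k$ levels.
2. Our construction uses that the degenerate player can move in only one of the directions $\pm y_i$, because of a constraint or a tie. We do not know whether the singularities $y^{2r}$, $r\ge2$, of an unconstrained last player can be stable at solutions.
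3. In Theorem 4.2 the set $M$ is a smooth curve although all its points are degenerate. It is still possible that, for a scalar leader, $M$ itself has only finitely many generic local shapes at all depths. Such a description could not rest on a finite list of lower level singularities.

## References

1. Borwein, J.M., Wolkowicz, H.: Facial reduction for a cone-convex programming problem. J. Aust. Math. Soc. Ser. A **30**, 369–380 (1981)
2. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
3. Dempe, S., Günzel, H., Jongen, H.Th.: On reducibility in bilevel problems. SIAM J. Optim. **20**, 718–727 (2009)
4. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
5. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
6. Jeroslow, R.G.: The polynomial hierarchy and a simple model for competitive analysis. Math. Program. **32**, 146–164 (1985)
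7. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026)
8. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on his 60th Birthday, pp. 187–204. Interscience, New York (1948)
9. Jongen, H.Th., Jonker, P., Twilt, F.: Critical sets in parametric optimization. Math. Program. **34**, 333–353 (1986)
10. Jongen, H.Th., Shikhman, V.: Bilevel optimization: on the structure of the feasible set. Math. Program. **136**, 65–89 (2012)
11. Jongen, H.Th., Stein, O.: On generic one-parametric semi-infinite optimization. SIAM J. Optim. **7**, 1103–1137 (1997)
12. Ke, R., Yao, W., Ye, J.J., Zhang, J.: Generic property of the partial calmness condition for bilevel programming problems. SIAM J. Optim. **32**, 604–634 (2022)
13. Sato, R., Tanaka, M., Takeda, A.: A gradient method for multilevel optimization. Adv. Neural Inf. Process. Syst. **34** (2021)
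14. Sugishita, N., Carvalho, M.: Decision problems in multilevel linear programming. arXiv:2605.04929 (2026)
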